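\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{dsfont}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}[theorem]{Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Adj}{Adj}
\newcommand{\one}{\mathds{1}}
\newcommand{\X}[1]{\boldsymbol{X_{#1}}}
\newcommand{\phib}{\boldsymbol{\emptyset}}

\newenvironment{proof}{\noindent{\it Proof:~}}{\hfill$\diamondsuit$\par\medskip}

\begin{document}

\title{A short proof of the Briat--Khammash structural stability theorem for unimolecular reaction networks with independent rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent An irreducible unimolecular stochastic reaction network is ergodic whenever its characteristic matrix is Hurwitz stable. For mass-action networks with independent rates, [Briat \& Khammash, arXiv:1703.00319] gives necessary and sufficient conditions for this matrix to be stable at all positive rates. When every conversion reaction turns one molecule into one molecule, the conditions need only be tested at unit rates. We give a short proof of the whole theorem. Its main step is that a determinant and an adjugate matrix are polynomials with nonnegative coefficients, so that whether they vanish is decided at unit rates. The only stability result used is the textbook criterion for Metzler matrices. The companion theorem for rates in a bounded box is obtained along the way.
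\end{abstract}

\section{Introduction}

The rate parameters of a biomolecular network are seldom known accurately, so one would like to certify its long-term behavior without them. For an irreducible unimolecular network, ergodicity follows from the Hurwitz stability of a Metzler matrix, called the characteristic matrix \cite{GBK14}. The same condition is among the hypotheses for antithetic integral control \cite{BGK16}. One is thus led to ask whether this matrix is stable for all rates in a given box (the robust problem) or for all positive rates (the structural problem).

Interval and sign matrices provide sufficient conditions \cite{BK16}, but they ignore that the rate of a conversion reaction occurs in several entries. Briat and Khammash \cite{BK17} obtained exact conditions for unimolecular mass-action networks with independent rates. Their main result, \cite[Theorem 13]{BK17}, splits structural stability into two requirements: the network must be stable once its catalytic reactions are removed, and a matrix describing the feedback through these reactions must be nilpotent. If all conversions are of the form $\X{i}\to\X{j}$, both requirements can be tested with every rate equal to one. They return to these questions in \cite{BK20}. More recent work on the ergodicity of unimolecular networks treats endotactic networks \cite{Xu26} and reducible state-spaces \cite{WKJ26}.

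The proof in \cite{BK17} uses a separate tool for each part of the theorem. It tracks the Perron--Frobenius eigenvalue along paths, factors a determinant to isolate the catalytic reactions, and quotes a result on the sign-pattern of inverses of Metzler matrices. For the test at unit rates, it combines LaSalle's invariance principle with a block decomposition. This is the simplest earlier proof that we know and is our point of comparison; we have not compared ours with Section 7 of \cite{BK20}.

The proof given here needs none of these steps. Each rate occurs in a single column of the characteristic matrix, so all minors are affine in each rate. A polynomial of this kind that is nonnegative on the positive orthant has nonnegative coefficients, and its value at unit rates is their sum. Applied to a determinant and an adjugate, this observation carries both stability and nilpotency from unit rates to all rates. One argument then proves the sufficiency of all three spectral radius conditions of the theorem.

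The ingredients are known. The observation on coefficients is familiar from the study of Jacobians of reaction networks \cite{CF05,Vassena23}, and the affine dependence on each parameter underlies the sign tests of \cite{GCFB16}. For conversions $\X{i}\to\X{j}$, the signs of our coefficients could also be read from the matrix-tree theorem \cite{Chaiken82}. The catalytic reactions are handled as in the theory of regular splittings and next-generation matrices \cite{Varga62,DW02}. From \cite{BK17} we keep the splitting itself, the adjugate formula for the Lyapunov vector, the comparison and rescaling inequalities, and the use of column sums. What we add is the way they are combined. Everything needed for the two theorems is proved below, except for the classical Lemma \ref{lem:metzler}.

\medskip
\noindent\textbf{Outline.} Section \ref{sec:prel} fixes the model. The robust problem is treated in Section \ref{sec:robust} and the main theorem is proved in Section \ref{sec:struct}. Section \ref{sec:examples} contains two examples.

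\medskip
\noindent\textbf{Notations.} We write $e_i$ for the $i$th coordinate vector and $\one$ for a vector of ones. Inequalities between vectors or matrices hold entry by entry. A real square matrix is \emph{Metzler} if it has no negative entry off the diagonal, and \emph{Hurwitz stable} if all its eigenvalues have negative real part. The adjugate of $M$ is $\Adj(M)$ and its spectral radius is $\varrho(M)$, taken to be $0$ if $M$ is empty. A polynomial is \emph{multi-affine} if it has degree at most one in each variable.

\section{Preliminaries on unimolecular networks}\label{sec:prel}

\subsection{Reactions and rates}

Consider a mass-action network with species $\X{1},\ldots,\X{d}$ in which every reaction has order zero or one. Reactions of order zero play no role below. The $k$th first-order reaction has a reactant $\X{i(k)}$, a propensity $\rho_kx_{i(k)}$ and a stoichiometric vector $\zeta_k\in\mathbb{Z}^d$ with $\zeta_k\ge-e_{i(k)}$. As in \cite[Section 2.2]{BK17}, the rates $\rho_k$ are independent parameters throughout.

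\begin{define}
The \emph{characteristic matrix} of the network is
\begin{equation}\label{eq:A}
  A(\rho):=\sum_k\rho_k\,\zeta_k\,e_{i(k)}^T .
\end{equation}
\end{define}

This matrix is Metzler for $\rho\ge0$. The rate $\rho_k$ occurs only in column $i(k)$, and determinants are linear in each column. Hence \emph{every minor of $A(\rho)$ is multi-affine in $\rho$}.

A reaction is a \emph{degradation} if $\zeta_k=-e_{i(k)}$, is \emph{catalytic} if $\zeta_k\ge0$, and is a \emph{conversion} otherwise. The stoichiometric vectors of these three classes form the columns of $S_{dg}\le0$, $S_{ct}\ge0$ and $S_{cv}$. We group the rates accordingly and write $A(\rho)=A(\rho_{dg},\rho_{cv},\rho_{ct})$. The entries of this matrix are nonincreasing in $\rho_{dg}$ and nondecreasing in $\rho_{ct}$. Let $W_{ct}\ge0$ be the matrix with one row $e_{i(k)}^T$ for each catalytic reaction $k$. Then
\begin{equation}\label{eq:split}
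  A(\rho)=B+C,\qquad B:=A(\rho_{dg},\rho_{cv},0),\qquad C:=S_{ct}\diag(\rho_{ct})W_{ct}.
\end{equation}

\subsection{Hurwitz stability and ergodicity}

We use the following standard criterion, on which \cite{BK17} also relies.

\begin{lemma}[{\cite[Chapter 6, Theorem 2.3]{BP94}}]\label{lem:metzler}
For a Metzler matrix $M$, these three properties are equivalent:
\begin{enumerate}[(a)]
  \item $M$ is Hurwitz stable.
  \item $v^TM<0$ for some vector $v>0$.
  \item $M$ is invertible and $M^{-1}\le0$.
\end{enumerate}
\end{lemma}

In particular, a Metzler matrix bounded above by a Hurwitz stable Metzler matrix is Hurwitz stable, since the same $v$ serves for both. Also,
\begin{equation}\label{eq:signs}
  M\ \textnormal{Metzler and Hurwitz stable}\quad\Longrightarrow\quad\det(-M)>0\ \textnormal{ and }\ \Adj(-M)\ge0 .
\end{equation}
Indeed, the eigenvalues of $-M$ are positive or come in conjugate pairs, and we have $\Adj(-M)=-\det(-M)M^{-1}$.

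If the network is irreducible and $A(\rho)$ has property (b), then the associated Markov process is exponentially ergodic \cite{GBK14}. This turns the two theorems below into ergodicity conditions, but it is not used in their proofs.

\section{Robust stability of unimolecular networks}\label{sec:robust}

\subsection{Preliminaries}

The next lemma does not require a compact parameter set, so it serves for both the robust and the structural problem. Its proof is the usual continuity argument for maximum principles.

\begin{lemma}\label{lem:family}
Let $M(\theta)\in\mathbb{R}^{d\times d}$ be affine in $\theta$ and Metzler on a nonempty connected set $\Theta\subset\mathbb{R}^n$. These three properties are equivalent:
\begin{enumerate}[(a)]
  \item $M(\theta)$ is Hurwitz stable on all of $\Theta$.
  \item Some polynomial vector $v(\theta)$ of degree at most $d-1$ satisfies $v(\theta)>0$ and $v(\theta)^TM(\theta)<0$ on $\Theta$.
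  \item $M(\theta^s)$ is Hurwitz stable for some $\theta^s\in\Theta$, and $\det(-M(\theta))>0$ on $\Theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma \ref{lem:metzler} gives (b)$\Rightarrow$(a), and \eqref{eq:signs} gives (a)$\Rightarrow$(c). Assume (c) and set $v^T:=\one^T\Adj(-M)$. This vector has degree at most $d-1$, and
\begin{equation*}
  v^TM=-\det(-M)\one^T<0\quad\textnormal{on }\Theta .
\end{equation*}
At $\theta^s$ the adjugate is nonnegative and invertible, so $v(\theta^s)>0$. The continuous function $\min_jv_j$ has no zero in $\Theta$, because $v\ge0$ and $v_i=0$ would give $(v^TM)_i=\sum_{j\ne i}v_jM_{ji}\ge0$. It is therefore positive on $\Theta$, which proves (b).
\end{proof}

\subsection{Rates in a box}

Let $\mathcal{P}:=\mathcal{P}_{dg}\times\mathcal{P}_{cv}\times\mathcal{P}_{ct}$, where each factor is a box $[\rho_\bullet^-,\rho_\bullet^+]$ with $0\le\rho_\bullet^-\le\rho_\bullet^+<\infty$. Put $A^+(\rho_{cv}):=A(\rho_{dg}^-,\rho_{cv},\rho_{ct}^+)$.

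\begin{theorem}[{\cite[Theorem 8]{BK17}}]\label{th:robust}
For the matrix \eqref{eq:A}, these four statements are equivalent:
\begin{enumerate}[(a)]
  \item $A(\rho)$ is Hurwitz stable on all of $\mathcal{P}$.
  \item $A^+(\rho_{cv})$ is Hurwitz stable on all of $\mathcal{P}_{cv}$.
  \item $A^+(\rho_{cv})$ is Hurwitz stable at some point of $\mathcal{P}_{cv}$, and $(-1)^d\det(A^+(\rho_{cv}))>0$ on $\mathcal{P}_{cv}$.
  \item Some polynomial vector $v(\rho_{cv})$ of degree at most $d-1$ satisfies $v(\rho_{cv})>0$ and $v(\rho_{cv})^TA^+(\rho_{cv})<0$ on $\mathcal{P}_{cv}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Each $A^+(\rho_{cv})$ is one of the matrices in (a), and $A(\rho)\le A^+(\rho_{cv})$ on $\mathcal{P}$. Hence (a) and (b) are equivalent. The rest is Lemma \ref{lem:family} for $A^+$.
\end{proof}

\section{Structural stability of unimolecular networks}\label{sec:struct}

From now on, each rate ranges over all positive real numbers.

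\subsection{A preliminary result}

\begin{lemma}\label{lem:coeff}
A multi-affine polynomial $f$ that is nonnegative on $\mathbb{R}^n_{>0}$ has nonnegative coefficients.
\end{lemma}
\begin{proof}
The case $n=0$ is trivial. Otherwise write $f=g+x_nh$, with $g$ and $h$ multi-affine in $x_1,\ldots,x_{n-1}$. Letting $x_n\to0$ and $x_n\to\infty$ shows that $g$ and $h$ are nonnegative on $\mathbb{R}^{n-1}_{>0}$, and induction applies.
\end{proof}

Polynomials with nonnegative coefficients are closed under sums and products. Such a polynomial is identically zero if it vanishes at $\one$, and is positive on the whole positive orthant otherwise.

\subsection{Main result}

The statements (a)--(f) below are those of \cite[Theorem 13]{BK17}.\footnote{In \cite{BK17}, the quantifier in (d) is printed as ``for all $\rho_{dg}$ and a $\rho_{cv}$''. It has to be read as universal in both variables; see Section \ref{sec:ex2}.} The additional statement (g) is the one through which our proof passes.

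\begin{theorem}\label{th:main}
Let $A(\rho)$ be the characteristic matrix \eqref{eq:A} of a unimolecular network with independent rates. These five statements are equivalent:
\begin{enumerate}[(a)]
  \item $A(\rho)$ is Hurwitz stable for every $\rho>0$.
  \item Some polynomial vector $v(\rho)$ of degree at most $d-1$ satisfies $v(\rho)>0$ and $v(\rho)^TA(\rho)<0$ for every $\rho>0$.
  \item $A(\rho^s)$ is Hurwitz stable for some $\rho^s>0$, and $(-1)^d\det(A(\rho))>0$ for every $\rho>0$.
  \item For every $\rho_{dg}>0$ and $\rho_{cv}>0$, the matrix $B=A(\rho_{dg},\rho_{cv},0)$ is Hurwitz stable and $\varrho(W_{ct}B^{-1}S_{ct})=0$.
  \item For every $\rho_{cv}>0$, the matrix $A_n:=A(\one,\rho_{cv},0)$ is Hurwitz stable and $\varrho(W_{ct}A_n^{-1}S_{ct})=0$.
\end{enumerate}
If every column of $S_{cv}$ has the form $e_j-e_i$, they are also equivalent to:
\begin{enumerate}[(a)]
\setcounter{enumi}{5}
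  \item $A_{\one}:=A(\one,\one,0)$ is Hurwitz stable and $\varrho(W_{ct}A_{\one}^{-1}S_{ct})=0$.
\end{enumerate}
With no assumption on $S_{cv}$, the statements (a)--(e) are equivalent to:
\begin{enumerate}[(a)]
\setcounter{enumi}{6}
  \item Statement (f) holds, and $B-\varepsilon I$ is Hurwitz stable for every $\rho_{dg}>0$, $\rho_{cv}>0$ and $\varepsilon>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lem:family} on the positive orthant shows that (a), (b) and (c) are equivalent. The implications (d)$\Rightarrow$(e) and (g)$\Rightarrow$(f) are trivial, which leaves four others. We use twice that the products $XY$ and $YX$ have the same nonzero eigenvalues.

\smallskip
\noindent\textbf{(a)$\Rightarrow$(d).} Fix $\rho_{dg}$ and $\rho_{cv}$, and take $\rho_{ct}=t\one$ with $t>0$. There is a $v>0$ such that $v^T(B+tS_{ct}W_{ct})<0$. Then $v^TB<0$, so $B$ is Hurwitz stable. Multiplying the former inequality on the right by $-B^{-1}\ge0$ gives
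\begin{equation*}
  v^TK\le v^T/t,\qquad\textnormal{where }K:=-S_{ct}W_{ct}B^{-1}\ge0 .
\end{equation*}
If $Kz=\lambda z$ with $z\ne0$, and $|z|$ is the entrywise modulus, then $|\lambda|\,v^T|z|\le v^TK|z|\le v^T|z|/t$. Thus $\varrho(W_{ct}B^{-1}S_{ct})=\varrho(K)\le1/t$ for every $t>0$.

\smallskip
\noindent\textbf{(e)$\Rightarrow$(g).} Taking $\rho_{cv}=\one$ gives (f). For $s>0$ with $s\one\le\rho_{dg}$, the matrix $B-\varepsilon I$ is bounded above by the Hurwitz stable matrix $sA(\one,\rho_{cv}/s,0)$.

\smallskip
\noindent\textbf{(f)$\Rightarrow$(g), under the assumption on $S_{cv}$.} Since $\one^TS_{cv}=0$ and $S_{dg}\le0$, we have $\one^T(B-\varepsilon I)<0$.

\smallskip
\noindent\textbf{(g)$\Rightarrow$(a).} Regard $p:=\det(-B)$ and the entries of $H:=\Adj(-B)$ as polynomials in $\rho$. They are multi-affine. They are also nonnegative for $\rho>0$, as we see by applying \eqref{eq:signs} to $B-\varepsilon I$ and letting $\varepsilon\to0$. By Lemma \ref{lem:coeff} they have nonnegative coefficients. So do the entries of the matrix $C$ in \eqref{eq:split}, and hence those of $(CH)^d$.

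Now evaluate at $\rho=\one$. By (f), we have $p(\one)>0$, and the matrix $CH=-p(\one)S_{ct}W_{ct}A_{\one}^{-1}$ has no nonzero eigenvalue, so its $d$th power vanishes. Since the coefficients are nonnegative,
\begin{equation*}
  p>0\quad\textnormal{and}\quad(CH)^d=0\qquad\textnormal{for every }\rho>0 .
\end{equation*}
Therefore $B^{-1}=-H/p$, and $A(\rho)=(I-CH/p)B$ has the inverse
\begin{equation*}
  A(\rho)^{-1}=-\frac{H}{p}\sum_{j=0}^{d-1}\left(\frac{CH}{p}\right)^{j}\le0 .
\end{equation*}
By Lemma \ref{lem:metzler}, $A(\rho)$ is Hurwitz stable.
\end{proof}

The assumption on $S_{cv}$ was used in one line, where $\one^T$ can be replaced by any positive row vector. The test (f) is therefore exact as soon as $w^TS_{cv}\le0$ for some $w>0$. This covers, for instance, dissociations $\X{i}\to\X{j}+\X{k}$ in a network whose conversions all conserve molecular mass.

\section{Examples}\label{sec:examples}

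\subsection{Example 1 - Gene expression with transport}

A transcript moves from the nucleus ($\X{1}$) to the cytoplasm ($\X{2}$) at rate $k_1$ and back at rate $k_2$. In the cytoplasm it is degraded at rate $\gamma_2$ and catalyzes, at rate $\beta$, the production of a protein $\X{3}$. The protein is degraded at rate $\gamma_3$. Here $C=\beta e_3e_2^T$, $p=k_1\gamma_2\gamma_3$ and
\begin{equation*}
  B=\begin{bmatrix}
    -k_1 & k_2 & 0\\
    k_1 & -(k_2+\gamma_2) & 0\\
    0 & 0 & -\gamma_3
  \end{bmatrix},\qquad
  H=\begin{bmatrix}
    (k_2+\gamma_2)\gamma_3 & k_2\gamma_3 & 0\\
    k_1\gamma_3 & k_1\gamma_3 & 0\\
    0 & 0 & k_1\gamma_2
  \end{bmatrix}.
\end{equation*}
All coefficients of $p$ and $H$ are nonnegative, and $CH=\beta k_1\gamma_3\,e_3(e_1+e_2)^T$ has square zero. The network is structurally stable. If we add the reaction $\X{3}\to\X{3}+\X{1}$ with rate $\beta'$, the trace of $(CH)^2$ becomes $2\beta\beta'k_1^2\gamma_2\gamma_3$. Structural stability is then lost, and this is visible at unit rates.

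\subsection{Example 2 - A conversion that multiplies molecules}\label{sec:ex2}

The network
\begin{equation*}
  \X{1}\xrightarrow{k_1}2\X{2},\quad
  \X{2}\xrightarrow{k_2}\X{1},\quad
  \X{2}\xrightarrow{k_3}\X{3},\quad
  \X{2}\xrightarrow{\gamma_2}\phib,\quad
  \X{3}\xrightarrow{\gamma_3}\phib
\end{equation*}
has no catalytic reaction, and its characteristic matrix is
\begin{equation*}
  A=\begin{bmatrix}
    -k_1 & k_2 & 0\\
    2k_1 & -(k_2+k_3+\gamma_2) & 0\\
    0 & k_3 & -\gamma_3
  \end{bmatrix}.
\end{equation*}
The leading $2\times2$ block has negative trace and determinant $k_1(k_3+\gamma_2-k_2)$. Hence $A$ is Hurwitz stable exactly when $k_2<k_3+\gamma_2$, and statement (a) of Theorem \ref{th:main} fails. For $k_1=k_2=k_3=1$, however, $A$ is stable at all positive degradation rates. So (f) is not sufficient without an assumption on $S_{cv}$, and (d) cannot be restricted to a single value of $\rho_{cv}$.

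\section{Conclusion}

For unimolecular networks with independent rates, the structural stability theorem of \cite{BK17} follows from the standard criterion for Metzler matrices and two elementary lemmas. The proof also explains the test at unit rates. Once the non-catalytic part is known never to have an eigenvalue with positive real part, the relevant polynomials have nonnegative coefficients, and no cancellation can occur at $\rho=\one$. The argument depends on each rate occurring in only one column. When rates are tied across reactions, the conditions computed with untied rates remain sufficient, but we do not claim that they are necessary.

\end{document}
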